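\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sk}{\mathbb{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Explicit Partial MDS Codes That Are\\ List-Decodable Close to the Erasure Limit}
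\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partial MDS (PMDS) code corrects every erasure pattern that its locality permits. We show that suitably chosen PMDS codes can be list-decoded from nearly the same patterns of errors, whatever the error values are. For a fixed prime $p$, a fixed $\eps>0$, and all code parameters, we construct a linear PMDS code of length $n$ and locality $r$ over a field of characteristic $p$ and size $n^{O(r)}$. A deterministic polynomial-time algorithm finds all codewords whose error positions, together with any $\eps n$ further positions, form a correctable erasure pattern. There are $O(1)$ such codewords. The implied constants and the exponent of the running time depend only on $p$ and $\eps$. In particular, the list-decoding radius is at least $d-1-\eps n$, where $d$ is the minimum distance. For random error positions, the codes approach the erasure capacity of locally repairable codes. They are built from linearized Reed--Solomon codes with special evaluation points, and use no interleaving, folding, or subcodes.
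\end{abstract}

\section{Introduction}

A distributed storage system has to rebuild failed nodes without reading much of the remaining data. Locally repairable codes (LRCs) \cite{Gopalan2012,Kamath2014,Tamo2014} achieve this by splitting the $n$ nodes into $\mu$ repair sets of size $n_l$, each protected by a local code of dimension $r$ and distance $\varrho$. The strongest codes of this kind are \emph{partial MDS} (PMDS) codes, also called maximally recoverable codes \cite{Blaum2013,Gopalan2014}. They correct every erasure pattern that any code of the same dimension and locality can correct, including patterns much larger than the minimum distance $d$. Mart\'inez-Pe\~nas and Kschischang \cite{MPK2019} constructed PMDS codes from linearized Reed--Solomon (LRS) codes, over fields of size about $\max\{\mu,n_l\}^r$.

A node can also return wrong data without being known to be faulty. A decoder that has to locate such errors cannot do better than one that is told their positions. The correctable erasure patterns therefore bound what is possible, and we call this bound the \emph{erasure limit}. Holzbaur, Puchinger, and Wachter-Zeh \cite{HPW} asked how far the redundancy spent on locality helps against errors, and gave two answers. First, if $\mu\varrho>d$, an LRC is list-decodable up to the radius
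\begin{equation}\label{eq:hpw}
\frac{d}{1+\sqrt{1-\varrho/n_l}}\,,
\end{equation}
which exceeds the alphabet-independent Johnson radius. Their bound on the list size is exponential in $\mu$. Second, on interleaved PMDS codes, the Metzner--Kapturowski decoder \cite{MK1990} corrects $t$ errors if their positions, together with any one further position, form a correctable erasure pattern, and if the error matrix has rank $t$. This essentially meets the erasure limit. However, the interleaving order must be at least $t$, so the alphabet is exponential in the number of errors, and the rank condition rules out worst-case error values.

List decoding has advanced considerably since then. Reed--Solomon (RS) codes over large prime fields can now be list-decoded up to capacity in polynomial time \cite{BCPZZ2026,Jeronimo2026}. Applied to an RS supercode, this decodes Tamo--Barg codes \cite{Tamo2014} over such fields almost up to $d$, but does not reach the larger patterns. Over binary extension fields, RS codes can have superpolynomial lists below capacity \cite{Zhu2026}; see also \cite{AGG2026}. Capacity-achieving RS codes over extension fields with special evaluation points are known as well (see the overview in \cite{OnePoint2027}). Gabidulin and LRS codes have efficiently list-decodable subcodes \cite{GX2013,GWX2016,SYZ2026}, but passing to a subcode does not in general preserve the PMDS property. Random Gabidulin codes have small lists up to capacity \cite{GXYZ2024,YZ2026}; these results are combinatorial, and the fields have exponential size. We are not aware of earlier PMDS codes with general parameters that can be decoded efficiently close to the erasure limit when the error values are arbitrary.

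\textbf{Our Contribution:}
Fix a prime $p$, for example $p=2$, and $\eps>0$. For all parameters we construct a linear PMDS code over a field of characteristic $p$ and size $n^{O(r)}$ with the following property (Theorem~\ref{thm:main}). For every received word, only $O(1)$ codewords have an error pattern that remains a correctable erasure pattern when any $\eps n$ positions are added to it. These codewords can be found deterministically in polynomial time. The field size is at most a fixed power of that in \cite{MPK2019}, and is polynomial in $n$ for constant locality. The list size and the exponent of the running time depend on neither $r$ nor $\mu$.

One decoder thus covers both regimes of \cite{HPW}. It raises the worst-case radius from \eqref{eq:hpw} to $d-1-\eps n$, and it decodes beyond $d$ with no interleaving and no condition on the error values. Unlike the results of \cite{HPW}, ours requires a particular code, which depends on $\eps$. The constants are very large, and the result says nothing when the total redundancy is smaller than $\eps n$.

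The decoder has two stages. We choose the evaluation points of an LRS code so that a second field automorphism acts on them like a skew polynomial of small degree. The conjugates of the received word are then noisy evaluations of related skew polynomials, with the same error positions, and they take the place of the interleaved words. Linear interpolation in the style of Guruswami and Xing \cite{GX2013} confines the list to a space that may be exponentially large. We prove that this space has bounded rank over a commutative polynomial ring, and that its elements have coordinates of very small degree. The second stage decodes within such a space, by an extension of Sudan's algorithm \cite{Sudan1997} from curves to varieties of bounded dimension.

\textbf{Structure of the Paper:}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:systems} develops the tool for the second stage. Section~\ref{sec:lrs} constructs and decodes the LRS codes. Section~\ref{sec:pmds} proves the main theorem and derives the decoding radius and the behavior under random errors.

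\section{Preliminaries}\label{sec:prelim}

Throughout, $p$ is a fixed prime and all fields have characteristic $p$. We write $[a]=\{1,\dots,a\}$. For a polynomial ring $R$, the set of elements of degree less than $k$ is $R_{<k}$.

\subsection{Locally Repairable and Partial MDS Codes}

Let $r,\mu\geq1$, $\varrho\geq2$, $n_l=r+\varrho-1$, $n=\mu n_l$, and $r\leq k\leq\mu r$. Partition $[n]$ into repair sets $\cR_1,\dots,\cR_\mu$ of size $n_l$. An $[n,k,r,\varrho]$ LRC is a linear $[n,k]$ code whose restriction to each $\cR_j$ has distance at least $\varrho$. Its distance satisfies \cite{Gopalan2012,Kamath2014}
\begin{equation}\label{eq:singleton}
d\leq n-k+1-(\lceil k/r\rceil-1)(\varrho-1).
\end{equation}
The \emph{effective size} of $\cA\subseteq[n]$ is
\[
\|\cA\|=\sum_{j=1}^{\mu}\min\{r,|\cA\cap\cR_j|\}.
\]
Each local code has dimension at most $r$, so $\cA$ can contain an information set only if $\|\cA\|\geq k$.

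\begin{definition}
An $[n,k,r,\varrho]$ LRC is a \emph{PMDS code} if every $\cA$ with $\|\cA\|\geq k$ contains an information set.
\end{definition}

Equivalently, puncturing any $\varrho-1$ positions in each repair set leaves an MDS code of dimension $k$. PMDS codes meet \eqref{eq:singleton} with equality.

\begin{definition}\label{def:slack}
Let $\cC$ be a linear code and $g\geq0$. A set $\cE\subseteq[n]$ has \emph{slack $g$} if $[n]\setminus(\cE\cup\cD)$ contains an information set for every $\cD\subseteq[n]$ with $|\cD|\leq g$. For a received word $\ve w$, let
\[
\cL_g(\ve w)=\{\ve c\in\cC:\ \supp(\ve w-\ve c)\text{ has slack }g\}.
\]
\end{definition}

Slack $1$ is the $(t+1)$-independence condition of \cite{HPW}.

\subsection{Skew Polynomials}

Let $\F/\K$ be an extension of finite fields of degree $m$, and let $\sigma(b)=b^{|\K|}$. The skew polynomial ring $\Sk=\F[x;\sigma]$ consists of the sums $f=\sum_if_ix^i$, multiplied by the rule $xb=\sigma(b)x$. Degrees add under multiplication. With $X=x^m$, the ring $\Sk$ is a free module of rank $m^2$ over its center $\K[X]$. Inverting the nonzero central elements gives a division ring $\D$ of dimension $m^2$ over its center $\K(X)$. A subfield of $\D$ of degree $m$ over $\K(X)$ is its own centralizer. See \cite{Jacobson1996} for these facts.

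For $\alpha\in\K^*$ and $f\in\Sk$, define the $\K$-linear map
\[
f_\alpha:\F\to\F,\qquad f_\alpha(b)=\sum_if_i\alpha^i\sigma^i(b).
\]
Then $f\mapsto f_\alpha$ is a ring homomorphism that sends $X$ to $\alpha^m$. A matrix $\ve R\in\Sk^{\lambda\times\lambda}$ likewise gives a map $\ve R_\alpha:\F^\lambda\to\F^\lambda$. For $\lambda=1$, the next lemma is the root bound behind LRS codes \cite{MP2018}.

\begin{lemma}\label{lem:roots}
Let $\ve R\in\Sk^{\lambda\times\lambda}$ have left linearly independent rows and entries of degree at most $D$. If $\alpha_1,\dots,\alpha_t\in\K^*$ have distinct $m$-th powers, then $\sum_{j}\dim_\K\ker\ve R_{\alpha_j}\leq\lambda D$.
\end{lemma}
\begin{IEEEproof}
The maps $1,\sigma,\dots,\sigma^{m-1}$ form an $\F$-basis of $\mathrm{End}_\K(\F)$. By the Chinese remainder theorem for the central polynomials $X-\alpha_j^m$, the map $f\mapsto(f_{\alpha_j})_j$ is therefore onto $\mathrm{End}_\K(\F)^t$.

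Choose a $\K$-basis of each kernel, with $z$ vectors in total. A basis vector $\ve b$ of $\ker\ve R_{\alpha_j}$ defines the left $\F$-linear form $(g_1,\dots,g_\lambda)\mapsto\sum_a(g_a)_{\alpha_j}(b_a)$ on $\Sk^\lambda$. By surjectivity, these $z$ forms are linearly independent on $(\Sk_{<T+D})^\lambda$ for large $T$. They vanish on $(\Sk_{<T})^\lambda\ve R$, which has dimension $\lambda T$. Hence $z\leq\lambda D$.
\end{IEEEproof}

\section{Low-Degree Solutions of Noisy Linear Systems}\label{sec:systems}

In the second stage of the decoder, the unknown is a vector $\ve h$ of $\lambda+1$ polynomials of small degree. At each of $\nu$ points $\beta_i$ we know one linear equation for $\ve h(\beta_i)$, and a constant fraction of these equations is correct. We show how to obtain a linear relation for $\ve h$ over $\K(X)$. For $\lambda=1$, this is essentially the problem solved in \cite{Sudan1997}.

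\subsection{Hilbert Functions}

Fix integers $\lambda,\kappa\geq1$. We work in affine space over the algebraic closure $\overline\K$, with coordinates $X,Y_1,\dots,Y_\lambda$. Give $X$ weight $1$ and each $Y_a$ weight $\kappa$. Let $\cV_j$ be the space of polynomials of weighted degree at most $2\kappa j$. For $j\geq1$ we have $\dim\cV_j\leq\kappa(3j)^{\lambda+1}$. For a Zariski closed set $S$, let $H_S(j)$ be the dimension of the space of restrictions of $\cV_j$ to $S$.

The following properties are weighted forms of known facts; compare \cite{NieWang2015} for the first and \cite{CP1999} for the second.

\begin{lemma}\label{lem:hilbert}
Let $S$ be closed and let $a,j\geq1$ be integers.
\begin{enumerate}
\item $H_S(aj)\leq a^{\lambda+1}H_S(j)$.
\item If $S$ consists of isolated points of the zero set of a subset of $\cV_j$, then $H_S((\lambda+1)j)=|S|$.
\item If $W\supseteq S$ is closed and some $\ell\in\cV_1$ vanishes on $S$ but on no irreducible component of $W$, then $H_W(j)\geq H_W(j-1)+H_S(j)$.
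\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Let $P$ be a set of at most $\nu$ points. Let $\mathcal I_j$ be the set of polynomials in $\cV_j$ that vanish on $P$, and let $Z_j$ be their common zero set. Put $c_\lambda=2(4\lambda+4)^{\lambda+1}$.

\begin{lemma}\label{lem:few}
Let $j\geq2$ be even and $W\subseteq Z_j$ be closed. Let $S\subseteq W$ consist of isolated points of the zero set of a subset of $\cV_{2j}$. If some $\ell\in\cV_1$ vanishes on $S$ but on no irreducible component of $W$, then $|S|\leq c_\lambda\nu/j$.
\end{lemma}
\begin{IEEEproof}
The first two parts of Lemma~\ref{lem:hilbert} give
\[
|S|=H_S(2(\lambda+1)j)\leq(4\lambda+4)^{\lambda+1}H_S(j/2).
\]
Applying the third part $j/2$ times gives $H_W(j)\geq(j/2)H_S(j/2)$. Finally, $H_W(j)\leq H_P(j)\leq\nu$, since $\mathcal I_j$ vanishes on $W$.
\end{IEEEproof}

\subsection{Finding a Linear Relation}

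We use the algorithm of Chistov and Grigor'ev \cite{Chistov1986,Grigoriev1986}. For a fixed number of variables and a fixed characteristic, it decomposes the zero set of given polynomials over a finite field into irreducible components. It is deterministic and takes time polynomial in the dense input size. Each component is returned with a generic point, that is, with a presentation of its function field and of the coordinates as elements of that field.

\begin{theorem}\label{thm:relation}
For every $\lambda\geq1$ and $\xi>0$ there are $\delta>0$ and $C$ with the following property. Suppose we are given $\nu\geq1$ and at most $\nu$ pairs $(\beta_i,\ve z_i)\in\K\times(\K^{\lambda+1}\setminus\{\ve0\})$ with distinct $\beta_i$. In deterministic time polynomial in $\nu$ and $\log|\K|$, one can compute at most $C$ finite-dimensional $\K$-subspaces of $\K[X]^{\lambda+1}$ such that
\begin{enumerate}
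\item none of them spans $\K(X)^{\lambda+1}$ over $\K(X)$, and
\item their union contains every nonzero $\ve h\in\K[X]^{\lambda+1}$ of degree less than $\delta\nu$ that satisfies $\ve z_i\cdot\ve h(\beta_i)=0$ for at least $\xi\nu$ indices $i$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\xi'=\xi/(\lambda+1)$. Choose an even $j_0>4(\lambda+1)c_\lambda/\xi'$, and put
\[
\delta=\tfrac14\,\xi'\,\bigl(3(\lambda+1)j_0\bigr)^{-(\lambda+1)}.
\]
If $\delta\nu\leq1$, then $\ve h$ is constant, and we output the at most $1/\delta$ hyperplanes $\ve z_i^\perp\subset\K^{\lambda+1}$. Otherwise let $\kappa=\lceil\delta\nu\rceil\leq2\delta\nu$.

For each $\ve h$ as in the statement, some coordinate is nonzero in at least $\xi'\nu$ of the vectors $\ve z_i$ with $\ve z_i\cdot\ve h(\beta_i)=0$. We run the following procedure once for every coordinate, and describe it for the first. Discard the $\ve z_i$ with first entry zero, scale the others to the form $(1,\ve y_i)$, and let $P$ be the set of points $(\beta_i,\ve y_i)$. Put
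\[
\ell_{\ve h}=h_0(X)+h_1(X)Y_1+\dots+h_\lambda(X)Y_\lambda\in\cV_1 .
\]
Consider $j=j_0,2j_0,4j_0,\dots$, up to the first value $j_1$ with $2\kappa j_1\geq\nu$. Then $j_1\leq\max\{j_0,1/\delta\}$. Also $Z_{j_1}=P$, because $\mathcal I_{j_1}$ contains $\prod_i(X-\beta_i)$ and the difference between each $Y_a$ and its interpolation polynomial in $X$.

Call an irreducible component \emph{horizontal} if $X$ is not constant on it. For each of the above $j$ and each horizontal component $V$ of $Z_j$, we output
\begin{equation}\label{eq:output}
\{\ve h\in(\K[X]_{<\kappa})^{\lambda+1}:\ \ell_{\ve h}\text{ vanishes on }V\}.
\end{equation}
The space $\mathcal I_j$ has a basis over $\K$, and conjugate components give the same space \eqref{eq:output}. It is computed from a generic point by linear algebra. The polynomials in $\cV_j$ have degree at most $2j$ in the $Y_a$. By B\'ezout's inequality \cite{Heintz1983} over the algebraic closure of $\K(X)$, the set $Z_j$ has at most $(2j)^\lambda$ horizontal components. So the number of outputs is bounded. If \eqref{eq:output} spanned $\K(X)^{\lambda+1}$, then a nonzero polynomial in $X$ alone would vanish on $V$, which is impossible. This proves the first property.

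For the second, let $\ell_{\ve h}$ vanish on a set $P'\subseteq P$ of at least $\xi'\nu$ points. Assume that it vanishes on no horizontal component of any of the sets $Z_j$. By Lemma~\ref{lem:hilbert}, the number of points of $P'$ that are isolated in $Z_{j_0}$ is at most
\[
\dim\cV_{(\lambda+1)j_0}\leq\kappa\bigl(3(\lambda+1)j_0\bigr)^{\lambda+1}\leq\xi'\nu/2 .
\]
Every other point of $P'$ is, for one of the values $j<j_1$, isolated in $Z_{2j}$ but not in $Z_j$. It then lies on a component of $Z_j$ of positive dimension. We count these points for a fixed $j$.

At most $c_\lambda\nu/j$ of them lie on horizontal components. This is Lemma~\ref{lem:few} with $\ell=\ell_{\ve h}$ and $W$ the union of these components.

A component that is not horizontal contains at most one point of $P$, since the $\beta_i$ are distinct. For $u\in[\lambda]$, let $W$ be the union of the non-horizontal components of dimension $u$. Take general affine-linear polynomials $\ell_1,\dots,\ell_u$ in $Y_1,\dots,Y_\lambda$. Their common zero set meets each component of $W$ in a finite nonempty set that avoids all other components of $Z_j$. These intersection points are isolated zeros of $\mathcal I_j\cup\{\ell_1,\dots,\ell_u\}$. Lemma~\ref{lem:few} with $\ell=\ell_1$ shows that $W$ has at most $c_\lambda\nu/j$ components.

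Summing over $u$ and $j$ gives
\[
|P'|\leq\frac{\xi'\nu}{2}+\frac{2(\lambda+1)c_\lambda\nu}{j_0}<\xi'\nu,
\]
a contradiction.
\end{IEEEproof}

\section{List Decoding of Linearized Reed--Solomon Codes}\label{sec:lrs}

Fix $0<\eta\leq1$, integers $\mu,r\geq1$, and $1\leq k\leq N=\mu r$. We construct a code of length $N$ and dimension $k$ whose coordinates form $\mu$ \emph{groups} of size $r$. Later, each group will be encoded into one repair set.

\subsection{Choice of the Evaluation Points}

The following constants depend only on $p$ and $\eta$. Let $s=\lceil2/\eta^2\rceil$, let $J$ be the least power of $p$ with $J\geq8ps/\eta$, and put $e=sJ$ and $\lambda_0=16e^2$. Let $0<\delta\leq1/p$ be small enough for Theorem~\ref{thm:relation} with $\xi=\eta^2/4$ and every $\lambda\leq\lambda_0$.

Combine the groups into $\nu=\lceil\mu/v\rceil$ \emph{blocks} of $v=\lceil J/r\rceil$ groups each, where the last block may be smaller. A block has at most $r'=vr$ coordinates, and $J\leq r'\leq Jr$. Let $l\in\{1,p,p^2,\dots\}$ be minimal with $lJ\geq r'$, and put $\Delta=l\nu$. Let $m$ be the least integer of the form $p^a-1$ with $m\geq r'/\delta$. Then $m=O(r)$, the number $m$ is coprime to $l$ and $J$, and
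\begin{equation}\label{eq:par1}
r'\leq lJ\leq pr'\leq m,\qquad k\leq N\leq r'\nu\leq\min\{J\Delta,\ \delta m\nu\}.
\end{equation}
If $N\geq4eJ$, then $\mu\geq v$, and therefore
\begin{equation}\label{eq:par2}
r'\nu\leq2N,\qquad 4e\leq\Delta\leq2pN/J .
\end{equation}

Call a power $q$ of $p$ \emph{admissible} if $q\equiv1\pmod m$ and $q>2pmN$. For such $q$, let
\[
\K=\F_{q^J},\qquad \F=\F_{q^{mJ}}.
\]
Let $\gamma$ be a primitive element of $\F_q$ and let $\omega^m=\gamma$. Since $\omega^q/\omega=\gamma^{(q-1)/m}$ has order $m$, the element $\omega$ has degree $m$ over $\F_q$. As $\gcd(m,J)=1$, the powers $1,\omega,\dots,\omega^{m-1}$ form a basis of $\F$ over $\K$. Moreover, $\sigma(\omega)=\zeta\omega$ for some $\zeta\in\F_q$ of order $m$. Let $\tau$ be the automorphism of $\F$ that fixes $\omega$ and acts on $\K$ by $b\mapsto b^q$. It has order $J$ and commutes with $\sigma$.

Put $\alpha_j=\gamma^j$ for $j\in[\nu+\Delta]$. These elements have distinct $m$-th powers, because $\nu+\Delta\leq2l\nu\leq2pN$. Define
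\[
G(x)=\prod_{j=1}^{\nu}\prod_{u=0}^{l-1}(x-\alpha_j\zeta^u)\cdot\prod_{j=\nu+1}^{\nu+\Delta}(x-\alpha_j)\in\F_q[x],\qquad
\Psi=\omega^{-l}G(x)\in\Sk,\qquad \Pi=1+\Psi .
\]
Both $\Psi$ and $\Pi$ have degree $2\Delta$, and $\tau$ fixes their coefficients. The first product in $G$ serves to define the evaluation points. The second is needed for the rank bound in Lemma~\ref{lem:rank}. For $\alpha\in\F_q^*$ we have
\begin{equation}\label{eq:shift}
x_\alpha(\omega^u)=\alpha\zeta^u\omega^u,\qquad \Psi_\alpha(\omega^u)=G(\alpha\zeta^u)\,\omega^{u-l}.
\end{equation}
Fix $\vartheta\in\K$ with trace $1$ over $\F_q$. The evaluation points are
\[
b_{j,u}=\sum_{i=0}^{J-1}\tau^{-i}(\vartheta)\,(\Pi^i)_{\alpha_j}(\omega^u),\qquad j\in[\nu],\quad0\leq u<r'.
\]
For $f\in\Sk$, let $f^\tau$ be obtained by applying $\tau$ to the coefficients, and define the $\F_q$-linear map
\[
\phi(f)=f^\tau\,\Pi .
\]

\begin{lemma}\label{lem:points}
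For each $j\in[\nu]$, the points $b_{j,0},\dots,b_{j,r'-1}$ are linearly independent over $\K$. If $b$ lies in their $\F_q$-span, then
\[
\tau^i\bigl(f_{\alpha_j}(b)\bigr)=\bigl(\phi^i(f)\bigr)_{\alpha_j}(b)\qquad\text{for all }f\in\Sk,\ i\geq0 .
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:shift}, the map $\Psi_{\alpha_j}$ annihilates $\omega^u$ for $0\leq u<l$, and sends $\omega^u$ into $\F_q\omega^{u-l}$ for $u\geq l$. Hence $b_{j,u}$ equals $\omega^u$ plus a $\K$-linear combination of $1,\omega,\dots,\omega^{u-1}$. This proves independence.

Since $J$ is a power of $p$, we have $\Pi^J=1+\Psi^J$. Thus $(\Pi^J)_{\alpha_j}$ fixes $\omega^u$ for $0\leq u<lJ$, and the terms of the sum defining $b_{j,u}$ depend only on $i$ modulo $J$. The elements $(\Pi^i)_{\alpha_j}(\omega^u)$ are fixed by $\tau$. Shifting the summation index gives $\tau(b_{j,u})=\Pi_{\alpha_j}(b_{j,u})$, and this identity extends to the $\F_q$-span. Therefore
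\[
\tau\bigl(f_{\alpha_j}(b)\bigr)=(f^\tau)_{\alpha_j}(\tau(b))=(f^\tau\Pi)_{\alpha_j}(b).
\]
The claim follows by induction on $i$.
\end{IEEEproof}

\begin{definition}
The code $\cC_{\mathrm{out}}\subseteq\F^N$ encodes $f\in\Sk_{<k}$ by placing $f_{\alpha_j}(b_{j,0}),f_{\alpha_j}(b_{j,1}),\dots$ in the coordinates of block $j$, for $j\in[\nu]$.
\end{definition}

This is an LRS code over $\F/\K$ in the sense of \cite{MP2018}. In particular, it is $\F$-linear.

A symbol produced by local encoding is an $\F_q$-linear combination of the symbols of one group. We describe the input of the decoder accordingly.

\begin{definition}
A \emph{test} on a group is a pair $(\ve a,w)\in\F_q^r\times\F$. A polynomial $f\in\Sk_{<k}$ \emph{passes} it if the part $\ve y\in\F^r$ of its codeword in that group satisfies $\ve a\cdot\ve y=w$. The \emph{dimension} of a set of tests is the sum, over all groups, of the dimension of the span of the vectors $\ve a$ that occur on the group. Given a set of tests, we call $f\in\Sk_{<k}$ \emph{good} if the tests it passes have dimension at least $k+\eta N$.
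\end{definition}

A test in block $j$ has the form $f_{\alpha_j}(b)=w$, with $b$ in the $\F_q$-span of the $b_{j,u}$. Since the $b_{j,u}$ are independent over $\K$, the dimension of a set of tests equals the sum, over all blocks, of the $\K$-dimension of the span of these elements $b$. Lemma~\ref{lem:roots} with $\lambda=1$ now gives the following.
\begin{equation}\label{eq:mr}
\text{A set of tests of dimension at least $k$ is passed by at most one $f\in\Sk_{<k}$.}
\end{equation}
In particular, $\cC_{\mathrm{out}}$ has dimension $k$ and is MDS.

\subsection{Interpolation}

\begin{lemma}\label{lem:interpolation}
Let $N\geq4eJ$. Given at most $N/\eta$ tests, one can compute by linear algebra $Q,Q_0,\dots,Q_{s-1}\in\Sk$, not all zero, such that every good $f$ satisfies
\begin{equation}\label{eq:key}
Q+\sum_{i=0}^{s-1}Q_i\,\phi^i(f)=0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Require $\deg Q<k+\eta N$ and $\deg Q_i<\eta N/2$. For each test $f_{\alpha_j}(b)=w$, impose
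\[
Q_{\alpha_j}(b)+\sum_{i=0}^{s-1}(Q_i)_{\alpha_j}\bigl(\tau^i(w)\bigr)=0 .
\]
This is one homogeneous $\F$-linear equation in the coefficients. There are more than $s\eta N/2\geq N/\eta$ coefficients, so a nonzero solution exists.

Let $f$ be good, and let $R$ be the left-hand side of \eqref{eq:key}. By \eqref{eq:par2} and the choice of $J$, we have $s\deg\Pi\leq4psN/J\leq\eta N/2$. Hence $\deg R<k+\eta N$. By Lemma~\ref{lem:points}, $R_{\alpha_j}(b)=0$ for every test that $f$ passes. Lemma~\ref{lem:roots} gives $R=0$.
\end{IEEEproof}

\subsection{Rank of the Solution Space}

The \emph{rank} of a nonempty set $\cS\subseteq\Sk$ is the dimension over $\K(X)$ of the span of the differences of its elements. It can be as large as $m^2$. We show that the solutions of \eqref{eq:key} in $\Sk_{<k}$ have rank bounded independently of $m$.

\begin{lemma}\label{lem:invariant}
Let $W\subsetneq\D^\lambda$ be a left subspace of row vectors, and let $\Gamma\subseteq\D\setminus\{0\}$ satisfy $Wc\subseteq W$ for all $c\in\Gamma$. Then $W\ve z=0$ for a nonzero column vector $\ve z$ whose entries commute with all elements of $\Gamma$.
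\end{lemma}
\begin{IEEEproof}
Let $\ve B$ be the basis of $W$ in reduced row echelon form. For $c\in\Gamma$, the matrix $c^{-1}\ve Bc$ is also in this form, and its rows lie in $W$. By uniqueness, it equals $\ve B$. A column without a pivot yields a nonzero $\ve z$ with $\ve B\ve z=\ve0$ whose entries are $0$, $1$, or negatives of entries of $\ve B$.
\end{IEEEproof}

The next proof compares the degree of a matrix of Wronskian type with its number of zeros, as is done for subspace designs in \cite{GK2016}. Here the zeros are counted at $\alpha_{\nu+1},\dots,\alpha_{\nu+\Delta}$, which do not belong to any block of the code.

\begin{lemma}\label{lem:rank}
Let $N\geq4eJ$ and let $Q,Q_0,\dots,Q_{s-1}\in\Sk$ be not all zero. The set of solutions $f\in\Sk_{<k}$ of \eqref{eq:key} is empty or has rank at most $\lambda_0$.
\end{lemma}
\begin{IEEEproof}
Suppose that there is a solution. Then some $Q_i$ is nonzero. Differences of solutions lie in $U_0=\{f\in\Sk:\sum_iQ_i\phi^i(f)=0\}$.

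\emph{Step 1: Eliminating $\tau$.}
We have $\phi(gf)=g^\tau\phi(f)$. Hence $\sum_iQ_i^{\tau^u}\phi^{i+u}$ vanishes on $U_0$ for every $u\geq0$. By induction, the restrictions of all powers of $\phi$ span a subspace of dimension less than $s$ in the left $\D$-vector space of maps $U_0\to\D$. The $s$ maps
\[
\phi^{iJ}:f\mapsto f\,(1+\Psi)^{iJ},\qquad0\leq i<s,
\]
are therefore dependent on $U_0$. Take a nontrivial relation, clear its central denominators, expand it in powers of $\Psi$, and multiply it on the right by a power of $\Psi$. This gives $P_0,\dots,P_e\in\Sk$ with $P_e\neq0$ and
\[
U_0\subseteq U:=\Bigl\{f\in\Sk:\ \sum_{i=0}^eP_i\,f\,\Psi^i=0\Bigr\}.
\]
The set $U$ is a free $\K[X]$-module, and $U\Psi\subseteq U$. For a row vector $\ve f$ with entries in $U$, let $W(\ve f)$ be the left $\D$-span of $\ve f,\ve f\Psi,\dots,\ve f\Psi^{e-1}$. Since $P_e\neq0$, we have $W(\ve f)\Psi\subseteq W(\ve f)$.

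\emph{Step 2: The module $U$ has rank at most $em$.}
Since $\gcd(l,m)=1$, we have
\[
\Psi^m=\omega^{-lm}\prod_{i=0}^{m-1}G(\zeta^{-li}x)=c\prod_{j=1}^{\nu}(X-\alpha_j^m)^l\prod_{j=\nu+1}^{\nu+\Delta}(X-\alpha_j^m)
\]
for some $c\in\F_q^*$. This polynomial has a simple root. By Eisenstein's criterion, $\mathbb E=\K(X)(\Psi)$ is a field of degree $m$ over $\K(X)$, so it is the centralizer of $\Psi$. If $\ve f\in U^{e+1}$, then $W(\ve f)\neq\D^{e+1}$. Lemma~\ref{lem:invariant} shows that the entries of $\ve f$ are right linearly dependent over $\mathbb E$. Hence $U$ lies in a right $\mathbb E$-space of dimension at most $e$.

\emph{Step 3: Vanishing at the additional roots.}
Let $\alpha=\alpha_j$ with $j>\nu$. For $u\in[m]$, put $y_u=\omega^{(u-1)l}$, and let $V_u$ be the $\K$-span of $y_1,\dots,y_u$. The $y_u$ form a $\K$-basis of $\F$. By \eqref{eq:shift} and $G(\alpha)=0$, the space $V_u$ is invariant under $x_\alpha$ and $\Psi_\alpha$, and $(\Psi^u)_\alpha$ annihilates it.

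Let $\ve M$ be the matrix over $\K[X]$ of right multiplication by $\Psi$ on $U$. Then $\ve M^m$ is $\Psi^m$ times the identity, and $\alpha^m$ is a simple root of $\Psi^m$. By Step~2, $\det\ve M$ vanishes at $\alpha^m$ to order at most $e$. So $\ve M(\alpha^m)^u$ has corank at most $ue$, that is,
\[
\dim_\K U/\bigl(U\Psi^u+(X-\alpha^m)U\bigr)\leq ue .
\]
The $\K$-linear map $f\mapsto f_\alpha|_{V_u}$ on $U$ factors through this quotient. Its image thus has dimension at most $ue$.

\emph{Step 4: Counting zeros.}
Let $f_1,\dots,f_\lambda\in U\cap\Sk_{<k}$ be linearly independent over $\K(X)$, with $\lambda\geq1$, and put $\ve f=(f_1,\dots,f_\lambda)$. Since $x\Psi=\zeta^{-l}\Psi x$, each space $W(\ve f)x^{i}$ is invariant under right multiplication by $\Psi$. The partial sums of these spaces grow strictly until they are also invariant under $x$. Hence $W=\sum_{i=0}^{\lambda-1}W(\ve f)x^i$ is invariant under both.

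An element that commutes with $x$ and $\Psi$ commutes with $\omega^l$. It then commutes with $\omega$, because $\omega^m\in\F_q$ and $\gcd(l,m)=1$. So it is central. Lemma~\ref{lem:invariant} and the independence of the $f_a$ now force $W=\D^\lambda$. We can therefore choose $\lambda$ left independent rows among
\[
\ve f\,\Psi^{i'}x^{i},\qquad0\leq i'<e,\quad0\leq i<\lambda .
\]
They form a matrix $\ve R$ with entries of degree at most $k+2e\Delta+\lambda\leq(J+2e)\Delta+\lambda$.

For $\alpha$ as in Step~3, let $K_u$ be the space of all $\ve c\in\K^\lambda$ such that $(\sum_ac_af_a)_\alpha$ vanishes on $V_u$. Then $\dim_\K K_u\geq\lambda-ue$. By the invariance of $V_u$, the vector $\ve c\,y_u$ lies in $\ker\ve R_\alpha$ for every $\ve c\in K_u$. The $y_u$ are independent and $\lambda\leq em$, so
\[
\dim_\K\ker\ve R_\alpha\geq\sum_{u=1}^m\max\{0,\lambda-ue\}\geq\frac{\lambda(\lambda-e)}{2e}.
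\]
There are $\Delta$ choices of $\alpha$. We apply Lemma~\ref{lem:roots} and divide by $\lambda\Delta$ to obtain
\[
\frac{\lambda-e}{2e}\leq J+2e+\frac\lambda\Delta\leq J+2e+\frac{\lambda}{4e}.
\]
Thus $\lambda\leq4e(J+2e+\frac12)\leq16e^2$.
\end{IEEEproof}

\subsection{List-Decoding Algorithm}

We now lower the rank one step at a time. This follows the pruning of subspaces in \cite{KRSW2018}, with rank in place of dimension and Theorem~\ref{thm:relation} in place of a guessed position.

\begin{theorem}\label{thm:lrs}
There is a constant $C=C(p,\eta)$ such that the following holds for all $\mu,r,k$ and every admissible $q$. If each group carries at most $r/\eta$ tests, then at most $C$ polynomials are good. They can be found deterministically in time polynomial in $N$ and $q$, for fixed $p$ and $\eta$.
\end{theorem}
\begin{IEEEproof}
If $N<4eJ$, the number of tests is bounded, and by \eqref{eq:mr} we can try all their subsets. So let $N\geq4eJ$. Equation~\eqref{eq:key} is a linear system over $\F_q$. If it has no solution in $\Sk_{<k}$, there is no good polynomial. Otherwise, Lemmas~\ref{lem:interpolation} and~\ref{lem:rank} show that the affine $\K$-span of its solutions contains all good polynomials and has rank at most $\lambda_0$.

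A set of rank $0$ is a single polynomial. Let $\cS\subseteq\Sk_{<k}$ be an affine $\K$-subspace of rank $\lambda$ with $1\leq\lambda\leq\lambda_0$. We cover its good elements by affine subspaces of smaller rank.

Identify $\Sk$ with $\K[X]^{m^2}$ through the basis $\omega^ux^i$, $0\leq u,i<m$. By \eqref{eq:par1}, the vectors $(1,f)$ with $f\in\cS$ have degree less than $k/m\leq\delta\nu$. They generate a $\K[X]$-module of rank $\lambda+1$. Compute a row-reduced basis $\ve u_0,\dots,\ve u_\lambda$ of this module \cite{MS2003}. By the predictable-degree property of such bases, each $f\in\cS$ has a unique representation
\[
(1,f)=\sum_{a=0}^\lambda h_a\ve u_a,\qquad \deg h_a<\delta\nu .
\]
The vector $\ve h=\ve h_f$ is nonzero and depends affinely on $f$.

Call a test \emph{active} if some element of $\cS$ fails it. Since $|\cS|\geq2$, the inactive tests have dimension less than $k$ by \eqref{eq:mr}. So every good $f\in\cS$ passes more than $\eta N$ active tests.

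For a test $f_{\alpha_j}(b)=w$, put $\beta_j=\alpha_j^m$, and define $\Lambda(c,f)=f_{\alpha_j}(b)-c(\beta_j)w$ on $\K[X]\times\Sk$. Then $\Lambda(h\ve u)=h(\beta_j)\Lambda(\ve u)$ for $h\in\K[X]$. Hence $f\in\cS$ passes the test if and only if $\sum_ah_a(\beta_j)\Lambda(\ve u_a)=0$. If the test is active, the elements $\Lambda(\ve u_a)\in\F$ are not all zero. One of their coordinates over $\K$ then gives a nonzero $\ve z\in\K^{\lambda+1}$ with $\ve z\cdot\ve h_f(\beta_j)=0$ for every $f\in\cS$ that passes the test.

Each block carries at most $B=\lfloor r'/\eta\rfloor$ tests. Split the tests into $B$ \emph{layers}, each with at most one test from every block. By \eqref{eq:par2}, we have $\eta N\geq\eta^2B\nu/2$. A layer has at most $\nu$ tests. So for every good $f\in\cS$, at least $\eta^2B/4$ layers contain at least $\eta^2\nu/4$ active tests that $f$ passes.

For each layer, apply Theorem~\ref{thm:relation} with $\xi=\eta^2/4$ to the pairs $(\beta_j,\ve z)$ of its active tests. Take the nonempty preimages of the resulting subspaces under $f\mapsto\ve h_f$. This gives at most $C_1=C_1(p,\eta)$ affine subspaces of $\cS$ per layer, each of rank at most $\lambda-1$. Every good $f\in\cS$ lies in one of them for at least $\eta^2B/4$ layers.

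Let $L_\lambda$ be the largest number of good polynomials in an affine subspace of rank at most $\lambda$. Then $L_0=1$, and double counting gives $L_\lambda\leq(4C_1/\eta^2)L_{\lambda-1}$. Thus there are at most $(4C_1/\eta^2)^{\lambda_0}$ good polynomials. To find them, we apply the procedure recursively and check the polynomials at the leaves. The recursion has depth at most $\lambda_0$ and at most $BC_1$ branches per node, so it takes polynomial time.
\end{IEEEproof}

\section{Decoding PMDS Codes Close to the Erasure Limit}\label{sec:pmds}

\subsection{Construction and Decoder}

As in \cite{MPK2019}, we encode each group of $\cC_{\mathrm{out}}$ with an MDS code over $\F_q$. Theorem~\ref{thm:lrs} does not directly cover all patterns with slack $\eps n$. For example, the error-free positions may be concentrated in a few large repair sets and have effective size exactly $k$. We treat such patterns by decoding locally first, as in \cite{HPW}. The local code is a second instance of Theorem~\ref{thm:lrs}.

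The local code is used over an extension of its field of definition, so we need the following result of Gopalan, Guruswami, and Raghavendra \cite{GGR2011}. Suppose that a code of distance $d_0$ has list size at most $L_0$ at radius $t_0<d_0$. Then all its interleaved codes have list size at most
\begin{equation}\label{eq:ggr}
\binom{a+b}{b}L_0^{\,b},\qquad a=\Bigl\lceil\frac{t_0}{d_0-t_0}\Bigr\rceil,\quad b=\Bigl\lceil\log_2\frac{d_0}{d_0-t_0}\Bigr\rceil,
\end{equation}
at the same radius, where errors are counted by columns.

\begin{theorem}[List Decoding of PMDS Codes]\label{thm:main}
For every prime $p$ and every $0<\eps\leq1$ there is a constant $C$ with the following property. For all $r,\mu\geq1$, $\varrho\geq2$, $n=\mu(r+\varrho-1)$, and $r\leq k\leq\mu r$, there is a linear $[n,k,r,\varrho]$ PMDS code over a field $\F$ of characteristic $p$, with $n<|\F|\leq n^{Cr}$, such that
\[
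|\cL_{\eps n}(\ve w)|\leq C\qquad\text{for every }\ve w\in\F^n .
\]
The code can be constructed, and $\cL_{\eps n}(\ve w)$ can be computed, deterministically in time $n^{C}$.
\end{theorem}
\begin{IEEEproof}
\emph{Construction.}
Apply Section~\ref{sec:lrs} with $n_l$ groups of size $1$, dimension $r$, and parameter $\eps/4$. Its values $m_1=p^{a_1}-1$ and $J_1$ are constants. For an admissible $q_1$, we obtain an $[n_l,r]$ MDS code $\cC_{\mathrm{loc}}$ over $\F_q$, where $q=q_1^{m_1J_1}$. By Theorem~\ref{thm:lrs}, it is efficiently list-decodable from $r+\eps n_l/4$ agreements, with bounded list size.

Over an extension field of $\F_q$, the span of $\cC_{\mathrm{loc}}$ is an interleaved code of $\cC_{\mathrm{loc}}$. By \eqref{eq:ggr}, its lists at the same agreement have size at most $L=L(p,\eps)$. To compute them, decode each row and combine the results row by row. Discard a partial combination as soon as it agrees with the received rows in too few columns. At most $L$ combinations survive each step.

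Next apply Section~\ref{sec:lrs} with $\mu,r,k$ and $\eta=\min\{\eps/4,1/L\}$. This gives $m=p^a-1=O(r)$ and a constant $J$, neither of which depends on $q_1$. Let $q_1$ be the least power of $p^{aa_1}$ that exceeds $2pn\max\{m,m_1\}$. Then $q_1$ is admissible for the first application and $q$ is admissible for the second. Since $p^{aa_1}=(m+1)^{a_1}$, we have $q=n^{O(1)}$ and $|\F|=q^{mJ}=n^{O(r)}$. The fields $\F_q$ and $\K$ have polynomial size, so they and the elements $\gamma,\vartheta$ can be found by exhaustive search. The rest of the construction is given by formulas.

Let $\cC$ be obtained by encoding each group of $\cC_{\mathrm{out}}$ with a generator matrix $\ve G\in\F_q^{r\times n_l}$ of $\cC_{\mathrm{loc}}$. A received symbol, paired with its column of $\ve G$, is a test. The tests of a set $\cA\subseteq[n]$ have dimension $\|\cA\|$. By \eqref{eq:mr}, the code $\cC$ is PMDS.

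\emph{Decoding.}
If $n<2/\eps$, we try all information sets. Otherwise we use Algorithm~\ref{alg:pmds}. Both applications of Theorem~\ref{thm:lrs} in it have at most $r/\eta$ tests per group. So it collects a bounded number of candidates in polynomial time. A candidate with agreement set $\cA$ belongs to $\cL_{\eps n}(\ve w)$ if and only if $\|\cA\setminus\cD\|\geq k$ whenever $|\cD|\leq\eps n$. This condition depends only on the numbers $|\cA\cap\cR_j|$, and is checked by dynamic programming over the repair sets.

It remains to show that every $\ve c\in\cL_{\eps n}(\ve w)$ is a candidate. Let $\cA$ be its agreement set. Call $\cR_j$ \emph{heavy} if $|\cA\cap\cR_j|\geq r+\eps n_l/4$, and \emph{light} otherwise. Let $\cA_0$ be the part of $\cA$ in light repair sets.

\emph{Case 1: $|\cA_0|\geq\eps n/2$.}
Since $|\cA_0|<\mu r+\eps n/4$, we have $n_l<4r/\eps\leq r/\eta$. Delete positions from $\cA$ until no light repair set has more than $r$. This takes fewer than $\eps n/4$ deletions and does not change $\|\cA\|$. More than $\eps n/4$ positions of $\cA_0$ remain. Delete $\lceil\eps n/4\rceil$ of them, which lowers the effective size by that amount. At most $\eps n$ positions have been deleted in total, so the effective size is still at least $k$. Hence
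\[
\|\cA\|\geq k+\eps n/4\geq k+\eta\mu r,
\]
and $\ve c$ is found in Line~\ref{line:raw}.

\emph{Case 2: $|\cA_0|<\eps n/2$.}
Let $\mu_h$ be the number of heavy repair sets. Their local lists contain the restrictions of $\ve c$. Deleting $\cA_0$ and up to $\lfloor\eps\mu/2\rfloor$ heavy repair sets removes at most $\eps n$ positions. Therefore
\[
\mu_hr\geq k+\lfloor\eps\mu/2\rfloor\,r .
\]
If $\mu\geq2/\eps$, the right-hand side is at least $k+\eps\mu r/4\geq k+\eta\mu r$, and $\ve c$ is found in Line~\ref{line:lists}. Otherwise $\mu_hr\geq k$, and $\ve c$ is found among the at most $(L+1)^{2/\eps}$ choices in Line~\ref{line:enum}.
\end{IEEEproof}

\begin{algorithm}
\DontPrintSemicolon
\KwIn{Received word $\ve w\in\F^n$}
\KwOut{The list $\cL_{\eps n}(\ve w)$}
If $n_l\leq r/\eta$, apply Theorem~\ref{thm:lrs} to the $n$ tests given by $\ve w$ and the columns of $\ve G$.\label{line:raw}\;
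For each $j\in[\mu]$, list all $\ve y\in\F^r$ such that $\ve y\ve G$ agrees with $\ve w|_{\cR_j}$ in at least $r+\eps n_l/4$ positions.\;
If $\mu\geq2/\eps$, turn each listed $\ve y$ into $r$ tests, one for each coordinate of its group. Apply Theorem~\ref{thm:lrs} to these tests.\label{line:lists}\;
If $\mu<2/\eps$, select at most one vector from each local list, in all possible ways. Apply erasure decoding whenever at least $k/r$ vectors are selected.\label{line:enum}\;
Return the candidates from Lines~\ref{line:raw}, \ref{line:lists}, and \ref{line:enum} whose error pattern has slack $\eps n$.\;
\caption{List Decoder for the PMDS Codes of Theorem~\ref{thm:main}}\label{alg:pmds}
\end{algorithm}

\subsection{Decoding Radius}

\begin{corollary}\label{cor:radius}
The codes of Theorem~\ref{thm:main} have the distance $d$ given by \eqref{eq:singleton}. They are list-decodable from any $d-1-\eps n$ or fewer errors, in time $n^{O(1)}$ and with list size at most $C$.
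\end{corollary}
\begin{IEEEproof}
Any $d-1$ erasures are correctable, so every such error pattern has slack $\eps n$.
\end{IEEEproof}

\begin{remark}
When $d$ is linear in $n$ and $|\F|>n$, bounded lists require linear slack. Let $\ve c$ be a codeword of weight $d$ in a linear code, and let $g\geq0$ be an integer. Choose $\lfloor d/(g+1)\rfloor$ disjoint subsets of $\supp(\ve c)$ of size $g+1$. Let $\ve w$ equal a different multiple of $\ve c$ on each of them, and zero elsewhere. All these multiples are within distance $d-1-g$ of $\ve w$. Hence $|\cL_g(\ve w)|\geq\lfloor d/(g+1)\rfloor$.
\end{remark}

\subsection{Decoding Beyond the Minimum Distance}

For $0\leq\theta\leq1$, let $B$ be binomial with $n_l$ trials and success probability $1-\theta$, and put
\[
R^*(\theta)=\frac{\mathrm E[\min\{r,B\}]}{n_l}.
\]
For $\varrho=2$, this is the erasure capacity $1-\theta-(1-\theta)^{r+1}/(r+1)$ of LRCs determined by Mazumdar \cite{Mazumdar2018}.

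\begin{corollary}\label{cor:random}
Let each position be corruptible independently with probability $\theta$, and let an adversary choose the received values at these positions.
\begin{enumerate}
\item If $k/n\leq R^*(\theta)-2\eps$, the list of Theorem~\ref{thm:main} contains the transmitted codeword with probability at least $1-\exp(-2\eps^2n)$.
\item If $k/n\geq R^*(\theta)+\eps$, then for every $[n,k,r,\varrho]$ LRC, the other positions determine the codeword with probability at most $\exp(-2\eps^2n)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $\cA$ be the set of positions that are not corruptible. Then $\|\cA\|$ has mean $R^*(\theta)n$, and each position affects it by at most $1$. By McDiarmid's inequality, a deviation of $\eps n$ in a given direction has probability at most $\exp(-2\eps^2n)$. If $\|\cA\|\geq k+\eps n$, every error pattern outside $\cA$ has slack $\eps n$. If $\|\cA\|<k$, then $\cA$ contains no information set.
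\end{IEEEproof}

\begin{example}
Let $r=2$, $\varrho=3$, $k=n/4$, and $n\to\infty$. Then $d/n\to0.5$, the relative Johnson radius is about $0.29$, and \eqref{eq:hpw} gives $1/3$. Corollary~\ref{cor:radius} gives $0.5-\eps$. Since $R^*(\theta)=(2-4\theta^3+2\theta^4)/4$, Corollary~\ref{cor:random} with $\eps=0.001$ allows $\theta=0.73$. The relative redundancy is $0.75$.
\end{example}

For random error values, the list decoder is a unique decoder with high probability.

\begin{corollary}
Let a codeword $\ve c$ of a code from Theorem~\ref{thm:main} be corrupted on a set $\cE$ with slack $\eps n$, by independent uniform nonzero error values. Then $\cL_{\eps n}(\ve w)=\{\ve c\}$ with probability at least $1-2^n(|\F|-1)^{-\lfloor\eps n\rfloor}$.
\end{corollary}
\begin{IEEEproof}
The list contains $\ve c$. Fix a set $\cA'$ whose complement has slack $\eps n$. Every nonzero codeword has weight greater than $\eps n$ on $\cA'$. Take the codewords that vanish on $\cA'\setminus\cE$ and restrict them to $\cA'\cap\cE$. If some $\ve c'\neq\ve c$ agrees with $\ve w$ on $\cA'$, then this code is nonzero and contains the restriction of the error vector. By the Singleton bound, its redundancy is at least $\lfloor\eps n\rfloor$. After conditioning on the error values in one of its information sets, the event has probability at most $(|\F|-1)^{-\lfloor\eps n\rfloor}$. A union bound over $\cA'$ completes the proof.
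\end{IEEEproof}

\section{Conclusion}

For every fixed characteristic and fixed $\eps>0$, we constructed linear PMDS codes that can be list-decoded in polynomial time, with bounded lists, from all error patterns with slack $\eps n$. The construction covers all code parameters, and its field size is at most a fixed power of that of the standard LRS construction.

Several problems remain. The constants from Theorem~\ref{thm:relation} are far too large for practical use, and a simpler second stage would be valuable. For codes of very high rate, the slack should be a fraction of the redundancy and not of the length. Finally, the decoder relies on the evaluation points of Section~\ref{sec:lrs}. We do not know whether some PMDS codes over fields of size about $\max\{\mu,n_l\}^r$ admit the same guarantee for all parameters.

\begin{thebibliography}{99}

\bibitem{Gopalan2012}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, 2012.

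\bibitem{Kamath2014}
G.~M. Kamath, N.~Prakash, V.~Lalitha, and P.~V. Kumar, ``Codes with local regeneration and erasure correction,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{Tamo2014}
I.~Tamo and A.~Barg, ``A family of optimal locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{Blaum2013}
M.~Blaum, J.~L. Hafner, and S.~Hetzler, ``Partial-MDS codes and their application to RAID type of architectures,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.

\bibitem{Gopalan2014}
P.~Gopalan, C.~Huang, B.~Jenkins, and S.~Yekhanin, ``Explicit maximally recoverable codes with locality,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.

\bibitem{MPK2019}
U.~Mart\'inez-Pe\~nas and F.~R. Kschischang, ``Universal and dynamic locally repairable codes with maximal recoverability via sum-rank codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019.

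\bibitem{HPW}
L.~Holzbaur, S.~Puchinger, and A.~Wachter-Zeh, ``Error decoding of locally repairable and partial MDS codes,'' arXiv:1909.10553, 2019.

\bibitem{MK1990}
J.~J. Metzner and E.~J. Kapturowski, ``A general decoding technique applicable to replicated file disagreement location and concatenated code decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~4, 1990.

\bibitem{BCPZZ2026}
J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{Jeronimo2026}
F.~G. Jeronimo, ``Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes,'' arXiv:2609.05870, 2026.

\bibitem{Zhu2026}
M.~Zhu, ``Superpolynomial lists for Reed--Solomon codes over binary extension fields,'' arXiv:2610.15815, 2026.

\bibitem{AGG2026}
O.~Alrabiah, R.~Goyal, and V.~Guruswami, ``Combinatorial limitations of list-decoding Reed--Solomon codes,'' arXiv:2611.07607, 2026.

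\bibitem{OnePoint2027}
``Explicit one-point algebraic geometry codes achieving list decoding capacity,'' arXiv:2612.40389.

\bibitem{GX2013}
V.~Guruswami and C.~Xing, ``List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound,'' in \emph{Proc. ACM STOC}, 2013.

\bibitem{GWX2016}
V.~Guruswami, C.~Wang, and C.~Xing, ``Explicit list-decodable rank-metric and subspace codes via subspace designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.

\bibitem{SYZ2026}
K.~Shang, C.~Yuan, and R.~Zhu, ``Explicit list-decodable linearized Reed--Solomon and folded linearized Reed--Solomon subcodes,'' arXiv:2602.05462, 2026.

\bibitem{GXYZ2024}
Z.~Guo, C.~Xing, C.~Yuan, and Z.~Zhang, ``Random Gabidulin codes achieve list decoding capacity in the rank metric,'' arXiv:2404.13230, 2024, with erratum, 2026.

\bibitem{YZ2026}
C.~Yuan and R.~Zhu, ``Random Gabidulin codes achieve list decoding capacity over arbitrary base fields,'' arXiv:2612.01276, 2026.

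\bibitem{Sudan1997}
M.~Sudan, ``Decoding of Reed Solomon codes beyond the error-correction bound,'' \emph{J. Complexity}, vol.~13, no.~1, 1997.

\bibitem{Jacobson1996}
N.~Jacobson, \emph{Finite-Dimensional Division Algebras over Fields}. Springer, 1996.

\bibitem{MP2018}
U.~Mart\'inez-Pe\~nas, ``Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over any division ring,'' \emph{J. Algebra}, vol.~504, 2018.

\bibitem{NieWang2015}
Z.~Nie and A.~Y. Wang, ``Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry,'' \emph{J. Combin. Theory Ser. A}, vol.~134, 2015.

\bibitem{CP1999}
M.~Chardin and P.~Philippon, ``R\'egularit\'e et interpolation,'' \emph{J. Algebraic Geom.}, vol.~8, 1999.

\bibitem{Chistov1986}
A.~L. Chistov, ``Algorithm of polynomial complexity for factoring polynomials and finding the components of varieties in subexponential time,'' \emph{J. Soviet Math.}, vol.~34, 1986.

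\bibitem{Grigoriev1986}
D.~Yu. Grigor'ev, ``Factorization of polynomials over a finite field and the solution of systems of algebraic equations,'' \emph{J. Soviet Math.}, vol.~34, 1986.

\bibitem{Heintz1983}
J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, 1983.

\bibitem{GK2016}
V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol.~36, no.~2, 2016.

\bibitem{KRSW2018}
S.~Kopparty, N.~Ron-Zewi, S.~Saraf, and M.~Wootters, ``Improved decoding of folded Reed--Solomon and multiplicity codes,'' in \emph{Proc. IEEE FOCS}, 2018.

\bibitem{MS2003}
T.~Mulders and A.~Storjohann, ``On lattice reduction for polynomial matrices,'' \emph{J. Symbolic Comput.}, vol.~35, no.~4, 2003.

\bibitem{GGR2011}
P.~Gopalan, V.~Guruswami, and P.~Raghavendra, ``List decoding tensor products and interleaved codes,'' \emph{SIAM J. Comput.}, vol.~40, no.~5, 2011.

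\bibitem{Mazumdar2018}
A.~Mazumdar, ``Capacity of locally recoverable codes,'' arXiv:1808.10262, 2018.

\bibitem{BH1998}
W.~Bruns and J.~Herzog, \emph{Cohen--Macaulay Rings}, rev.~ed. Cambridge University Press, 1998.

\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:hilbert}]

\begin{IEEEproof}
1) Fix a monomial order that refines the weighted degree. Then $H_S(j)$ is the number of standard monomials of the vanishing ideal of $S$ that lie in $\cV_j$. Every divisor of a standard monomial is standard. Dividing all exponents by $a$ and rounding down therefore maps the standard monomials in $\cV_{aj}$ to standard monomials in $\cV_j$. Each image has at most $a^{\lambda+1}$ preimages.

2) For each $\ve z\in S$, we find a polynomial in $\cV_{(\lambda+1)j}$ that vanishes on $S\setminus\{\ve z\}$ but not at $\ve z$. Write $\ve T=(T_0,\dots,T_\lambda)$ for the coordinates. General linear combinations $F_0,\dots,F_\lambda$ of the given polynomials still have $\ve z$ as an isolated zero. They thus form a regular sequence in the local ring at $\ve z$. Let $\mathcal O$ be the quotient of this local ring by $(F_0,\dots,F_\lambda)$. Using divided differences, write
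\[
F_a(\ve T)-F_a(\ve T')=\sum_{b=0}^\lambda\Theta_{ab}(\ve T,\ve T')\,(T_b-T'_b),
\]
and let $B=\det(\Theta_{ab})$. As a polynomial in $\ve T'$, it has weighted degree at most $2\kappa(\lambda+1)j$.

Let $\ve z'\in S\setminus\{\ve z\}$. By Cramer's rule, $(T_b-z'_b)B(\ve T,\ve z')\in(F_0,\dots,F_\lambda)$ for all $b$. One of the factors $T_b-z'_b$ is a unit in $\mathcal O$, so $B(\ve T,\ve z')=0$ in $\mathcal O$. On the other hand, $B(\ve T,\ve z)$ is the determinant of a matrix that expresses the regular sequence $(F_a)$ in terms of the regular sequence $(T_b-z_b)$. Such a determinant generates the socle of $\mathcal O$ \cite[Corollary~2.3.10]{BH1998}, and so it is nonzero.

Choose a linear form $\psi:\mathcal O\to\overline\K$ with $\psi(B(\ve T,\ve z))\neq0$. Applying $\psi$ to the coefficients of $B$, viewed as a polynomial in $\ve T'$, gives the required polynomial.

3) Restriction maps $\cV_j|_W$ onto $\cV_j|_S$, and its kernel contains $\ell\cdot\cV_{j-1}|_W$. Multiplication by $\ell$ is injective on the coordinate ring of $W$, since $\ell$ vanishes on no component. So the kernel has dimension at least $H_W(j-1)$.
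\end{IEEEproof}

\end{document}
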